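# FIFTEEN CAPS: AN ELEMENTARY PROOF OF THE ROTOR LOSS FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state built from finitely many rotors in three or four dimensions can record the parity of a running product in $S_5$. Anonymous (2026) proved that, under i.i.d. generating inputs, no fixed continuous positive decoder improves on this: the prefix-averaged expected log loss converges to a value of at least $\log 60$. That proof quotes the classification of closed subgroups of $\mathrm{SU}(2)$ and the Kawada–Itô theorem on convergence to Haar measure.

We prove the full statement, including existence of the limit, using neither. The main observation is that a nontrivial even permutation has at least fifteen conjugates in $S_5$, while fifteen disjoint caps of angular radius $30^\circ$ do not fit on a sphere. A short comparison of starting points then gives the loss bound.

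## 1 INTRODUCTION

A decoder sees a sequence only through the state that the sequence produces. If histories with different answers lead to almost equal states, a continuous decoder must divide its probability among those answers. A lower bound on loss therefore needs two facts: such histories exist, and they affect the long-run average.

Anonymous (2026) establishes both facts for rotor states and products of permutations of five objects. The first comes from listing the closed subgroups of $\mathrm{SU}(2)$, examining their quotients and inducting over the heads. The second comes from equidistribution on compact groups. The related exclusions of $S_5$ by Jia (2026) and Shikder et al. (2026) also build on the classification of rotation groups. How much of this theory does the bound require?

Table 1: The steps of the proof and the tools used for each.

| step | Anonymous (2026) | this paper |
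|---|---|---|
| one quaternion factor | classification of the finite and infinite closed subgroups of $\mathrm{SU}(2)$, with their quotients | area of a spherical cap |
| several factors | induction using commuting kernels and descent of continuous homomorphisms | one lexicographic minimum |
| long-run average | Haar measure and the Kawada–Itô theorem | subadditivity and one inequality at a maximum |
| the value $\log 60$ | Jensen's inequality | the same |

Our contribution is two short lemmas that replace it (Table 1). Lemma 1 finds sixty labels that share one transition, for all heads at once. Lemma 2 shows that the average loss from the true start has the same limit as the average loss from the worst start. Both are proved in full. Beyond compactness and elementary probability, we use only quaternion arithmetic, the area of a cap, and the conjugacy classes and normal subgroups of $S_5$.

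## 2 ROTOR STATE AND JOINT WALK

### 2.1 PURE TRANSITION DYNAMICS

Each of $n_{\mathrm h}$ heads stores an element of a Clifford algebra, and a rotor $R$ updates it by $\rho_L(R)S=RS$. The transition group $G$ is $\rho_L(\mathrm{Spin}(3))^{n_{\mathrm h}}$ or $\rho_L(\mathrm{Spin}(4))^{n_{\mathrm h}}$. A token $x$ from a finite alphabet $\Sigma$ carries a transition $T(x)\in G$ and a permutation $\pi(x)\in S_5$. From an initial state $s_0$, the tokens $x_1,x_2,\ldots$ produce

$$g_t=T(x_t)\cdots T(x_1),\qquad s_t=g_ts_0,\qquad h_t=\pi(x_t)\cdots\pi(x_1). \tag{1}$$

Let $Q$ be the group of unit quaternions. The standard isomorphisms $\mathrm{Spin}(3)\cong Q$ and $\mathrm{Spin}(4)\cong Q\times Q$ (Lounesto, 2001) identify $G$ with $Q^m$, where $m=n_{\mathrm h}$ or $2n_{\mathrm h}$. We write $g=(g^{(1)},\ldots,g^{(m)})$. Quaternions satisfy $|ab|=|a||b|$ and $\operatorname{Re}(ab)=\operatorname{Re}(ba)$. Thus multiplication by an element of $Q$ preserves distances, and $a\mapsto bab^{-1}$ preserves real parts.

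### 2.2 THE JOINT GROUP

Following Anonymous (2026), we treat transition and target together. Put $z_t=(g_t,h_t)$ and $z_0=e=(1,1)$. We call the second entry of a pair its *label*. The metric

$$d\big((g,h),(g',h')\big)=\sum_{i=1}^m|g^{(i)}-g'^{(i)}|+\mathbf 1\{h\ne h'\}$$

on $Q^m\times S_5$ is invariant under multiplication on either side.

Let $W$ be the set of finite products of token pairs $(T(x),\pi(x))$, including the empty product, and let $K$ be its closure. Then $K$ is compact and closed under multiplication. It also contains inverses. Given $k\in K$ and $\delta>0$, compactness gives positive integers $r<r'$ with $d(k^r,k^{r'})<\delta$, so $k^{-1}$ lies within $\delta$ of $k^{r'-r-1}\in K$. Hence $K$ is a closed subgroup. If $\pi(\Sigma)$ generates $S_5$, then $K$ projects onto $S_5$.

## 3 THE PREDICTIVE LIMIT

### 3.1 WORST-START PRINCIPLE

Suppose that $(1,j)\in K$ for every $j\in A_5$. Start sixty copies of the walk at these points and feed them the same tokens. At each step they have one common state and sixty different targets, so their mean loss is at least $\log 60$. At every horizon, some start in $K$ therefore has average expected loss at least $\log 60$. Lemma 2 (Appendix A.2) transfers this bound to the true start $e$. The reason is that a word of bounded length brings any start close to $e$.

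### 3.2 PACKING OBSTRUCTION

To find the sixty starts, consider first one quaternion factor. Among the pairs in $K$ with a nontrivial even label, take one whose quaternion $a$ is nearest to $1$. Conjugation gives fifteen such pairs with different labels. The quotient of any two again has a nontrivial even label, so their quaternions are at least $|a-1|$ apart. If $a\neq1$, their imaginary parts then point in fifteen directions more than $60^\circ$ apart, which is impossible in $\mathbb R^3$. So $a=1$, and normality supplies all of $A_5$. Lemma 1 (Appendix A.1) gives this argument for any number of factors.

**Theorem 1 (Loss floor on $S_5$; Anonymous, 2026, Thm. 1).** *Fix a finite $n_{\mathrm h}$ and take $G=\rho_L(\mathrm{Spin}(3))^{n_{\mathrm h}}$ or $\rho_L(\mathrm{Spin}(4))^{n_{\mathrm h}}$. In (1), let $T:\Sigma\to G$ and $s_0$ be arbitrary, and suppose that $\pi(\Sigma)$ generates $S_5$. Draw the tokens i.i.d., each symbol of the finite alphabet $\Sigma$ having positive probability. For every continuous map $p$ from the orbit $Gs_0$ to the strictly positive probability vectors on $S_5$, the following limit exists and satisfies*

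$$\lim_{L\to\infty}\frac1L\sum_{t=1}^L\mathbb E\big[-\log p_{h_t}(s_t)\big]\;\ge\;\log 60 .$$

The complete proof is in Appendix A.

### 3.3 SHARPNESS AND THE $S_5/A_5$ CONTRAST

The parity tracker of Anonymous (2026) shows that the constant cannot be raised. In every head, take initial state $1$ and rotor $\operatorname{sgn}\pi(x)$. Let $\gamma(s)\in[-1,1]$ be the scalar part of the first head. For $0<\eta<1$, the decoder

$$p_h(s)=\frac{1+(1-2\eta)\operatorname{sgn}(h)\,\gamma(s)}{120}$$

is continuous and strictly positive on the orbit. Since $\gamma(s_t)=\operatorname{sgn}h_t$, its loss is always $\log60-\log(1-\eta)$.

The cap count also shows why the obstruction disappears when the target is $A_5$. There the twenty-four $5$-cycles split into two classes of twelve, and twelve caps do fit, centred at the vertices of an icosahedron. These are the directions of the twelve nearest neighbours of $1$ in the binary icosahedral group, which tracks $A_5$. Odd permutations merge the two classes.

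## 4 RELATED WORK

**Excluding $S_5$ from rotation heads.** Shikder et al. (2026, Lemmas 5–6) go through the closed subgroups of $\mathrm{SU}(2)$ and induct on the number of factors, as does Anonymous (2026, Lemma 1). Jia (2026) builds on Klein's classification and a finite-supplement theorem. That work obtains the law $[u^{30},v^{30}]=1$ for finite groups tracked by $\mathrm{SO}(3)$ heads, a law that $S_5$ violates, and it also excludes $\mathrm{SU}(2)$ and $\mathrm{SO}(4)$ heads. Rochau (2026, Thm. 13, Cor. 15) reduces tracking to finite groups of orthogonal matrices and shows that one layer of rotation blocks needs block size five for $S_5$. The results of Shikder et al., Jia and Rochau concern correct tracking on all words, in several cases for broader models. A bound on expected loss needs an averaging step as well.

**Point of departure.** The closest work is Anonymous (2026). The theorem, the joint group $K$, the subgroup of labels paired with the identity, and the use of Jensen's inequality all come from there. We change how that subgroup is shown to contain $A_5$ and how the limit is obtained. The subgroup lemma of that paper becomes a consequence of our Lemma 1. Indeed, the graph of a continuous homomorphism from a closed subgroup of $Q^m$ onto $S_5$ would have to contain $\{1\}\times A_5$, which no graph does.

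**Nearest elements and packings.** Choosing an element nearest the identity and using a volume bound goes back to the Bieberbach–Frobenius proof of Jordan's theorem. Breuillard & Green (2010, Lemma 2.2) use this method to find an element with a large centralizer, that is, a small conjugacy class. Theirs is the closest precedent we know for Lemma 1. The $60^\circ$ separation is the familiar argument for shortest lattice vectors, and the cap count is the classical area bound of $14$ for the three-dimensional kissing number (for background see Conway & Sloane, 1993). We do not need the harder sharp value $12$. What we add is to minimize lexicographically over pairs with nontrivial even labels. This handles infinite groups and all heads together, and it gives a bound just strong enough for $S_5$.

**Random walks on compact groups.** Lemma 2 is not a new result: it follows from the Cesàro convergence theorem of Kawada & Itô (1940). Our direct proof combines two standard devices, the subadditivity argument of Fekete (1923) and the maximum principle familiar from theorems of Choquet–Deny type (Choquet & Deny, 1960).

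## 5 LIMITATIONS

The contribution is a proof of a known theorem, with the same hypotheses. In particular, it says nothing about additive writes or decay. The cap count depends on imaginary quaternions forming a three-dimensional space. Inequality (4) below holds at finite length, but its constants depend on the transitions, the decoder and the input law, so it gives no uniform rate.

## 6 CONCLUSION

The $\log 60$ floor comes from comparing two numbers. Every nontrivial even conjugacy class of $S_5$ has at least fifteen elements, and a sphere has area for at most fourteen caps of radius $30^\circ$. This forces sixty labels to share one transition, and the choice of start does not affect the long-run loss.

## AI USE STATEMENT

A language model produced the argument and the text. The proofs use no computation and have not been formally verified.

## A PROOF OF THE PREDICTIVE LIMIT

We use the notation of §2. The packing lemma comes first, followed by the comparison of starts and the theorem.

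### A.1 THE PACKING RESTRICTION

**Lemma 1 (Sixty labels share one transition).** *A closed subgroup $K\le Q^m\times S_5$ that projects onto $S_5$ contains $\{1\}\times A_5$.*

*Proof.*

1. **A nearest pair:** The set $X=\{(g,\sigma)\in K:\sigma\in A_5,\ \sigma\ne1\}$ is nonempty and compact. Choose $(g,\sigma)\in X$ to minimize $|g^{(1)}-1|$, then among those minimizers to minimize $|g^{(2)}-1|$, and so on. We claim that $g=1$. Suppose not, and let $i$ be the first index with $a:=g^{(i)}\ne1$.

2. **Fifteen conjugates:** The permutation $\sigma$ is a double transposition, a $3$-cycle or a $5$-cycle, so it has $15$, $20$ or $24$ conjugates in $S_5$. As $K$ projects onto $S_5$, the pair $(g,\sigma)$ has conjugates $k_1,\ldots,k_{15}$ in $K$ with distinct even labels. The first $i-1$ coordinates of $k_r$ equal $1$. Its $i$th coordinate is $a_r=c+v_r$, where $c=\operatorname{Re}a<1$ and the imaginary part $v_r\in\mathbb R^3$ has length $\beta=\sqrt{1-c^2}$.

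   For $r\ne r'$, the element $k_rk_{r'}^{-1}$ lies in $X$, and its first $i-1$ coordinates also equal $1$. The choice of $(g,\sigma)$ therefore gives

   $$|v_r-v_{r'}|=|a_ra_{r'}^{-1}-1|\;\ge\;|a-1|=\sqrt{(1-c)^2+\beta^2}\;>\;\beta .$$

3. **Too little area:** The $v_r$ are thus distinct, so $\beta>0$, and any two make an angle greater than $60^\circ$. The caps of angular radius $30^\circ$ centred at the fifteen unit vectors $v_r/\beta$ are disjoint. Since $4\sqrt3<7$, each covers a fraction

   $$\frac{1-\cos30^\circ}{2}=\frac1{8+4\sqrt3}>\frac1{15}$$

   of the unit sphere. This contradiction proves $g=1$.

4. **All even labels:** The subgroup $\{j:(1,j)\in K\}$ is normal in $S_5$, because $K$ projects onto $S_5$. It contains $\sigma\neq1$, and every nontrivial normal subgroup of $S_5$ contains $A_5$. $\square$

### A.2 THE WORST START AND THE LOSS BOUND

Let $K$ be the joint group of §2.2. The tokens are i.i.d., and $\alpha>0$ is the least probability of a symbol.

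**Lemma 2 (The true start matches the worst start).** *For a continuous $f:K\to[0,B]$, put*

$$F_L(k)=\sum_{t=1}^L\mathbb E f(z_tk),\qquad M_L=\max_{k\in K}F_L(k).$$

*Then $F_L(e)/L$ and $M_L/L$ converge to the same limit.*

*Proof.* Each $F_L$ is continuous, so the maximum is attained.

1. **The worst average converges:** The increment $z_{n+t}z_n^{-1}$ is independent of $z_n$ and has the law of $z_t$. Hence

   $$F_{n+L}(k)=F_n(k)+\mathbb E F_L(z_nk). \tag{2}$$

   It follows that $M_{n+L}\le M_n+M_L$. Dividing $L$ by $n\geq1$ with remainder gives $M_L\le(L/n)M_n+nB$. So $\limsup_L M_L/L\le\inf_n M_n/n$, and $M_L/L$ converges.

2. **Nearby starts have nearby losses:** Fix $\varepsilon>0$. By uniform continuity, choose $\delta>0$ so that $f$ differs by at most $\varepsilon$ at points less than $\delta$ apart. Since $d(z_tk,z_t)=d(k,e)$,

   $$|F_L(k)-F_L(e)|\le\varepsilon L\qquad\text{whenever }d(k,e)<\delta. \tag{3}$$

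   Finitely many open $\delta$-balls with centres in $W$ cover $K$. Choose $N$ so that each centre is a product of at most $N$ token pairs. This $N$ does not depend on $L$.

3. **Moving the worst start near $e$:** Let $F_L(k)=M_L$. Choose a product $w$ of $n\le N$ token pairs with $d(wk,e)=d(w,k^{-1})<\delta$. By $0\le f\le B$ and (2),

   $$M_L\le F_{n+L}(k)\le NB+\mathbb EF_L(z_nk).$$

   So the nonnegative random variable $M_L-F_L(z_nk)$ has mean at most $NB$. The event $z_n=w$ has probability at least $\alpha^N$, whence $M_L-F_L(wk)\le NB\alpha^{-N}$. Applying (3) to $wk$ gives

   $$0\le \frac{M_L-F_L(e)}{L}\le\varepsilon+\frac{NB\alpha^{-N}}{L}. \tag{4}$$

   Let $L\to\infty$ and then $\varepsilon\to0$. $\square$

*Proof of Theorem 1.* The function $f(g,h)=-\log p_h(gs_0)$ is nonnegative and continuous on the compact group $K$, hence bounded. For this $f$, the average in the theorem is $F_L(e)/L$.

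By Lemma 1, $(1,j)\in K$ for each $j\in A_5$. The sixty pairs $z_t\cdot(1,j)=(g_t,h_tj)$ have distinct labels, whose probabilities under $p(s_t)$ sum to at most one. Jensen's inequality gives

$$\frac1{60}\sum_{j\in A_5}f(g_t,h_tj)\;\ge\;-\log\Big(\frac1{60}\sum_{j\in A_5}p_{h_tj}(s_t)\Big)\;\ge\;\log60 .$$

Taking expectations and summing over $t\le L$,

$$M_L\;\ge\;\frac1{60}\sum_{j\in A_5}F_L\big((1,j)\big)\;\ge\;L\log60 .$$

By Lemma 2, $F_L(e)/L$ converges, and its limit is at least $\log 60$. $\square$
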